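\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pg}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\lang}[1]{\mathcal{L}(#1)}
\newcommand{\MQ}{\mathsf{MQ}}
\newcommand{\Gen}{\textsf{General}}
\newcommand{\Weak}{\textsf{Weak}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Efficient Learning Beyond\\ Weak Deterministic B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alluwaym, Li, Schewe and Tang learn a weak deterministic B\"uchi automaton with $n$ states from $n$ equivalence queries and quadratically many membership queries. We remove the assumption that the target is weak. Our algorithm learns every $\omega$-regular language, in expected time polynomial in the size of a family of DFAs that has to classify a period only if repeating it keeps the run inside one strongly connected component. These families include the weak automata, are closed under Boolean operations, and can be superpolynomially smaller than the representations underlying earlier guarantees for all $\omega$-regular languages. On weak targets the algorithm meets the earlier bounds in the worst case. Over a fixed alphabet, it can also divide the number of equivalence queries by any constant without changing the order of the number of membership queries.
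\end{abstract}

\section{Introduction}

In Angluin's model of exact learning~\cite{Ang87}, a learner identifies an unknown language $L$ by questioning a teacher. A membership query reveals whether one word lies in $L$. An equivalence query submits an automaton, which the teacher accepts or refutes with a counterexample. For regular languages of finite words, learning takes time polynomial in the size of the minimal deterministic finite automaton (DFA) and the length $\ell$ of the counterexamples.

For $\omega$-regular languages, two kinds of polynomial guarantee have been established. The first applies to every language, but measures it by an automaton that decides, for \emph{every} pair $(u,v)$, whether $uv^\omega\in L$. This can be a DFA for $L_\$=\{u\$v\mid uv^\omega\in L\}$~\cite{CNP93,FCCTW08}, a periodic or fully saturated family of DFAs (FDFA)~\cite{AF16,BL25}, or a multiplicity automaton~\cite{AAF20}.

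The second applies only to weak deterministic B\"uchi automata (wDBAs) and measures the automaton itself. It goes back to Maler and Pnueli~\cite{MP95}. The best bounds are due to Alluwaym, Li, Schewe and Tang~\cite{ALST25}: a minimal wDBA with $n$ states over $k$ letters is learned in polynomial time with at most $n$ equivalence queries and $\bigO(kn^2+n\log\ell)$ membership queries. Their learner does not halt on other targets.

Simple languages escape both guarantees. The intersection of a safety property with ``infinitely many $a$'' need not be weak, and its representations of the first kind can be superpolynomially large (Example~\ref{ex:gap}).

In this paper we prove one theorem that covers wDBAs, fully saturated FDFAs and their Boolean combinations. We measure a language by an \emph{SCC-saturated} FDFA. It has a transition system with $n$ states and, for each state $q$, a DFA with $p$ states. This DFA has to classify a period $v$ correctly only if the run on $v^\omega$ stays in the strongly connected component (SCC) of $q$. The case $p=1$ is exactly that of wDBAs. Our algorithm improves the theorem of~\cite{ALST25} in two respects.
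\begin{itemize}
\item It learns every $\omega$-regular language, with ordinary queries, in expected time polynomial in $n$, $p$, $k$ and $\ell$. It is given neither $n$ nor $p$, and its output is always correct.
\item On weak targets, for any chosen $d\le n$, it needs at most $\lceil n/d\rceil$ equivalence queries and $\bigO(k^dn^2+n\log\ell)$ membership queries. The choice $d=1$ gives the bounds of~\cite{ALST25}.
\end{itemize}
The first point is the main contribution. Its obstacle is that the DFAs for the periods can grow exponentially while the transition system is still too coarse. We show that such growth can itself be turned into a refinement of the transition system. A short random walk, built from the words that separate the states of an oversized DFA, is driven down through the unknown SCCs of the target until it exposes a missing state.

\paragraph*{Related work.}
Learning a leading transition system together with DFAs for periods is the approach of Angluin and Fisman~\cite{AF16}. Li, Chen, Zhang and Liu~\cite{LCZL21} combine it with B\"uchi conjectures, using a construction from~\cite{CNP93}. Sections~\ref{sec:conj} and~\ref{sec:cex} follow these works. Their learners can output smaller canonical FDFAs, but the worst-case guarantees refer to the periodic one. Bohn and L\"oding~\cite{BL25} learn fully saturated FDFAs in polynomial time. To our knowledge, SCC-saturation and the random walk of Section~\ref{sec:audit} are new. Michaliszyn and Otop~\cite{MO22} go beyond weak automata by means of an additional type of query.

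For DFAs, Balc\'azar, D\'iaz, Gavald\`a and Watanabe~\cite{BDGW94} showed that equivalence queries can be traded for membership queries. Our trade-off for wDBAs extends the W-method of Vasilevskii and Chow~\cite{Vas73,Chow78} to infinite words. Its proof passes to a bottom SCC, as in the theory of minimal wDBAs (see \cite[Theorem~4.6]{LS22}). Our resolution of acceptance conflicts is a variant of that in~\cite{MP95,ALST25}, and keeping a loop for each state is taken from~\cite{ALST25}.

\section{Preliminaries}

The alphabet $\Sigma$ has $k\ge2$ letters. Positions are counted from $0$. We write $u[i]$ for a letter of $u$, $u[0..i]$ for its prefix of length $i$, and $u[i..]$ for the remaining suffix. An \emph{ultimately periodic} word (UP-word) $uv^\omega$ is stored as a \emph{decomposition} $(u,v)$, with \emph{prefix} $u$, \emph{period} $v\ne\eps$ and length $|u|+|v|$. Two $\omega$-regular languages with the same UP-words are equal, and $L_\$$ is regular whenever $L$ is $\omega$-regular~\cite{CNP93}.

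\paragraph{Transition systems.}
A transition system (TS) $\T=(Q,q_0,\delta)$ is finite, deterministic and complete. We put $\T(u)=\delta(q_0,u)$, and use the same notation for deterministic automata. An SCC is a maximal set of mutually reachable states. It is \emph{non-trivial} if it contains a cycle. A word $v\in\Sigma^+$ is a \emph{loop} at $q$ if $\delta(q,v)=q$. It is \emph{internal} at $q$ if the run on $v^\omega$ from $q$ never leaves the SCC of $q$.

\paragraph{Automata.}
A nondeterministic B\"uchi automaton (NBA) accepts a word if some run on it visits accepting states infinitely often. A wDBA is a deterministic B\"uchi automaton $(\T,F)$ in which $F$ is a union of SCCs. The language of an automaton $\A$ is $\lang\A$.

\begin{lemma}\label{lem:pump}
In a TS with at most $t$ states, let $v\in\Sigma^+$ and $q'=\delta(q,v^t)$. Then $v^i$ is a loop at $q'$ for some $1\le i\le t$, and so $v$ is internal at $q'$. Moreover, $v$ is internal at $q$ iff $q'$ lies in the SCC of $q$. If the TS belongs to a wDBA, then $v^\omega$ is accepted from $q$ iff $q'$ is accepting.
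\end{lemma}
\begin{proof}
Two of the states $\delta(q,v^j)$ with $0\le j\le t$ coincide, which gives the loop. Hence the run on $v^\omega$ from $q$ visits $q'$ infinitely often, and the other claims follow.
\end{proof}

\paragraph{Queries.}
The target $L$ is $\omega$-regular. For a UP-word $w$, the answer $\MQ(w)\in\{0,1\}$ tells whether $w\in L$. All words in queries are written out in full. An equivalence query submits a B\"uchi automaton $\B$. If $\lang\B\ne L$, the teacher returns a counterexample (CEX), that is, a UP-word on which they differ. Let $\ell\ge2$ bound the lengths of these CEXs. The teacher may adapt to the entire past, but does not see future coin tosses.

\section{Representing languages using SCCs}

An FDFA of size $(n,p)$ consists of a \emph{leading} TS $\D$ with at most $n$ states and, for each state $q$, a \emph{progress} DFA $\Pg_q$ with at most $p$ states.

\begin{definition}
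Such a family is an \emph{SCC-saturated FDFA for $L$} if
\begin{equation}\label{eq:sat}
uv^\omega\in L\iff v\in\lang{\Pg_{\D(u)}}
\end{equation}
holds whenever $v$ is internal at $\D(u)$. We then say that $L$ \emph{has size} $(n,p)$.
\end{definition}

Demanding \eqref{eq:sat} for all $v\in\Sigma^+$ gives the fully saturated FDFAs~\cite{BL25}. Demanding it only for loops gives the saturated ones~\cite{ABF18}. Our notion lies between these two.

Let $\sim_L$ be the right congruence with $u\sim_Lu'$ iff $\MQ(uw)=\MQ(u'w)$ for all UP-words $w$. By Lemma~\ref{lem:pump}, $y$ is always internal at $\D(uxy^n)$. So \eqref{eq:sat} shows that $\MQ(uxy^\omega)$ depends on $u$ only through $\D(u)$, which proves the next lemma.

\begin{lemma}\label{lem:index}
If $L$ has size $(n,p)$, then $\sim_L$ has at most $n$ classes.
\end{lemma}

The following lemma shows which languages are small in this sense.

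\begin{lemma}\label{lem:scope}
\begin{enumerate}
\item $L$ has size $(n,1)$ iff a wDBA with at most $n$ states recognises it.
\item If $L_\$$ has a DFA with $N$ states, then $L$ has size $(N,N)$. In particular, every $\omega$-regular language has an SCC-saturated FDFA.
\item If $L$ and $L'$ have sizes $(n,p)$ and $(n',p')$, then every Boolean combination of them has size $(nn',pp')$.
\item Let $L$ be recognised by a deterministic parity automaton with $n$ states and $c$ priorities on transitions. Suppose that each SCC either has at most $j$ states, where $j\ge1$, or gives its inner transitions priorities that depend only on their letters. Then $L$ has size $(n,(jc+1)^j)$. If all SCCs are of the second kind, it has size $(n,c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Given a wDBA, let $\Pg_q$ accept everything if $q$ is accepting, and nothing otherwise. Conversely, take a family of size $(n,1)$ without unreachable states. Let $F$ contain the states $q$ on cycles for which $\Pg_q$ accepts everything. Suppose that $z$ leads from $q=\D(u)$ to $q'\ne q$ and $z'$ leads back. Since $u(zz')^\omega=uz(z'z)^\omega$, condition~\eqref{eq:sat} gives $q\in F\Leftrightarrow q'\in F$. So $(\D,F)$ is weak. By Lemma~\ref{lem:pump} it agrees with $L$ on all UP-words.

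(2) Restrict the DFA to $\Sigma$. Use the result as $\D$ and, started in the $\$$-successor of $q$, as $\Pg_q$.

(3) Take products. A word that is internal at $(q,q')$ is internal at both $q$ and $q'$.

(4) Say that the least priority seen infinitely often decides acceptance, and let $\D$ be the TS of the automaton. In an SCC of the second kind, $\Pg_q$ stores the least priority of a letter read so far. In one of the first kind, it stores for each state of the SCC either that the run from it has left the SCC, or the state reached and the least priority seen. In both cases the stored data determine the acceptance of $v^\omega$ for internal $v$.
\end{proof}

\begin{example}\label{ex:gap}
Let $W_m$ contain the words $w\in\{a,b\}^\omega$ with
\[
w[2mi+i]=w[2mi+m+i]\qquad\text{for all }0\le i<m.
\]
A wDBA with $\bigO(m^2)$ states recognises $W_m$ by counting positions and remembering one letter. Let $L_m$ contain the words of $W_m$ with infinitely many $a$. By Lemma~\ref{lem:scope}, $L_m$ has size $(\bigO(m^2),2)$. It is not weak, since its residual after $a^{2m^2}$ is ``infinitely many $a$''.

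For $x,y\in\{a,b\}^m\setminus\{b^m\}$ we have $(xy)^\omega\in L_m$ iff $x=y$. Hence every DFA or multiplicity automaton for $\{v\mid v^\omega\in L_m\}$ or for $(L_m)_\$$ has at least $2^m-1$ states, and so does every fully saturated FDFA for $L_m$.
\end{example}

\section{Our learning algorithm}

For the analysis, fix an SCC-saturated FDFA $(\D,(\Pg_q)_q)$ of size $(n,p)$ for $L$. The algorithm knows nothing about it.

We interleave two learners. The learner \Gen{} (Sections~\ref{sec:conj}--\ref{sec:audit}) handles every target. The learner \Weak{} (Section~\ref{sec:weak}) is deterministic and submits only wDBAs. It succeeds on weak targets, and on all others it eventually meets a conflict that it cannot resolve. We let \Gen{} advance only while such a conflict persists (Section~\ref{sec:main}). The two learners keep separate data, and both are built from the component described next.

\subsection{The TS learner}\label{sec:ts}

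This component is standard. It combines classification trees~\cite{KV94} with the binary search of~\cite{RS93}. Its target $X$ is either $L$, with UP-words as \emph{experiments}, or a language of finite words, with finite words as experiments. We write $X(w)\in\{0,1\}$ for membership in $X$.

The component keeps a binary tree. Its inner nodes carry experiments, and its leaves carry the words of a prefix-closed set $S$ of \emph{representatives}. Initially the tree is the single leaf $\eps$. To \emph{sift} a word $u$, start at the root and move from each node with experiment $e$ to child number $X(ue)$.

We maintain that every representative sifts to its own leaf. Two different representatives $s,s'$ are then \emph{separated} by the experiment $e$ at their lowest common ancestor, in the sense that $X(se)\ne X(s'e)$. The current TS $\T$ has states $S$ and initial state $\eps$, and the $a$-successor of $s$ is found by sifting $sa$. As $S$ is prefix-closed, $\T(s)=s$ and $|s|<|S|$ for all $s\in S$.

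\begin{definition}
A \emph{valid CEX} for $\T$ is a pair of a finite word $u$ and an experiment $e$ such that $X(ue)\ne X(\T(u)e)$.
\end{definition}

\paragraph{Refinement.}
Given a valid CEX, put $\alpha_i=X(\T(u[0..i])\,u[i..]\,e)$. Since $\alpha_0\ne\alpha_{|u|}$, binary search finds an $i$ with $\alpha_i\ne\alpha_{i+1}$. Let $s=\T(u[0..i])$, $a=u[i]$ and $e'=u[i+1..]\,e$. Then $e'$ separates $sa$ from $\T(sa)$, so $sa\notin S$. We replace the leaf $\T(sa)$ by a node $e'$ with leaves $sa$ and $\T(sa)$, which preserves the invariants. Sifting needs only values $X(sae)$ with $s\in S$, $a\in\Sigma$ and $e$ in the tree, and we store these. We obtain the following.

\begin{lemma}\label{lem:ts}
A valid CEX $(u,e)$ adds exactly one state, after $\bigO(1+\log|u|)$ evaluations of $X$. The new experiment is a suffix of $u$ followed by $e$. All sifting up to $r$ states takes $\bigO(kr^2)$ evaluations. If $X=L$, there are never more than $n$ states.
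\end{lemma}

The last claim holds by Lemma~\ref{lem:index}.

\subsection{Building the conjecture}\label{sec:conj}

\Gen{} runs a TS learner for $L$, with current TS $\T$ and representatives $S$. For each $s\in S$ it runs a further TS learner, called a \emph{progress learner}, for
\[
K_s=\{v\mid v\text{ is a loop at $s$ in $\T$, and }sv^\omega\in L\}.
\]
Evaluating $K_s$ takes at most one membership query. Declaring the representatives that lie in $K_s$ accepting turns the TS of this learner into a DFA $\A_s$. Whenever $\T$ is refined, all progress learners start afresh.

For $s\in S$ and an accepting state $f$ of $\A_s$, let $U_s=\{u\mid\T(u)=s\}$ and
\[
N_{s,f}=\{v\in\Sigma^+\mid \T(sv)=s\text{ and }\A_s(v)=\A_s(fv)=f\}.
\]
Note that $U_sN_{s,f}\subseteq U_s$ and $N_{s,f}N_{s,f}\subseteq N_{s,f}$. The conjecture is an NBA $\B$ for
\[
\bigcup_{s,f}U_s\,N_{s,f}^{\,\omega}.
\]
A product of $\T$ with two copies of $\A_s$ recognises $N_{s,f}$. The usual construction then gives an NBA of polynomial size for each term. It has one accepting state, which is reached only on words of $U_sN_{s,f}^*$ and returned to only on words of $N_{s,f}^+$. We take the disjoint union of these NBAs.

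Since $U_sN_{s,f}\subseteq U_s$, the first factor of a word in $U_sN_{s,f}^{\,\omega}$ can be chosen arbitrarily long. Consequently,
\begin{equation}\label{eq:res}
\T(u)=\T(u')\quad\text{implies}\quad uw\in\lang\B\Leftrightarrow u'w\in\lang\B\ \text{ for all }w\in\Sigma^\omega.
\end{equation}

\subsection{Counterexample analysis}\label{sec:cex}

Suppose that the teacher refutes $\B$ with $w=xy^\omega$. We first compute a decomposition $(u,v)$ of $w$ such that $v$ is a loop at $s=\T(u)$, and $\A_s$ accepts $v$ iff $w\notin L$.

If $w\in\lang\B\setminus L$, form the product of $\B$ with the lasso-shaped graph that spells $xy^\omega$. It has a reachable cycle through an accepting state, belonging to some term $(s,f)$. Let $u$ label a shortest path to this state and $v$ a shortest cycle on it. Then $w=uv^\omega$, $u\in U_s$ and $v\in N_{s,f}$. So $\A_s$ accepts $v$.

If $w\in L\setminus\lang\B$, put $u=xy^{|S|}$. By Lemma~\ref{lem:pump}, some $z=y^i$ with $i\le|S|$ is a loop at $s=\T(u)$. The sequence of states $\A_s(z^j)$ is ultimately periodic, so there is a $j$ with $1\le j\le|\A_s|$ and $\A_s(z^j)=\A_s(z^{2j})$. Call this state $f$. If $f$ were accepting, we would have $z^j\in N_{s,f}$ and hence $w\in\lang\B$. So $\A_s$ rejects $v=z^j$.

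Now we ask for $\MQ(sv^\omega)$. If it differs from $\MQ(w)$, then $(u,v^\omega)$ is a valid CEX for $\T$. Otherwise $\A_s$ and $K_s$ disagree on $v$, and $(v,\eps)$ is a valid CEX for the progress learner of $s$. This proves the next lemma.

\begin{lemma}\label{lem:cex}
From a CEX of the teacher, one membership query and polynomial time suffice to find a valid CEX for $\T$ or for some $\A_s$. Its length is polynomial in $\ell$, $|S|$ and $\max_s|\A_s|$.
\end{lemma}

\subsection{Auditing a progress DFA}\label{sec:audit}

So far nothing keeps $\A_s$ small. For the language $L_m$ of Example~\ref{ex:gap} and the one-state TS, $K_\eps$ already needs $2^m-1$ states. The reason is that a loop of $\T$ need not be internal in $\D$. We therefore run the following procedure whenever a refinement makes the size of $\A_s$ a power of two.

\begin{algo}[$\textsf{audit}(s)$]\label{alg:audit}
Let $r=|\A_s|$ and set $u:=s$. Repeat the following steps $r^2$ times, and report failure if nothing has been returned.
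\begin{enumerate}
\item Draw representatives $x,x'$ of $\A_s$ independently and uniformly. If $x=x'$, go to the next repetition.
\item Let $e$ be the experiment at their lowest common ancestor, and put $v=xe$. If $v$ is not a loop at $s$ in $\T$, go to the next repetition.
\item If $\MQ(uv^\omega)\ne\MQ(sv^\omega)$, return $(u,v^\omega)$.
\item Set $u:=uv^r$.
\end{enumerate}
\end{algo}

Only loops at $s$ are appended, so $\T(u)=s$ throughout. A returned pair is thus a valid CEX for $\T$, and we refine $\T$ with it. This completes the description of \Gen: it submits $\B$, refines according to Lemma~\ref{lem:cex}, audits if required, and repeats.

\begin{lemma}\label{lem:audit}
Let $R=np+1$. If $r\ge2R$, then Algorithm~\ref{alg:audit} fails with probability at most $(2R/r)^2$, whatever happened before the call.
\end{lemma}
\begin{proof}
For a state $q$ of $\D$, consider the words that are loops at $s$ in $\T$ and are accepted by $\Pg_q$. They are recognised by a DFA $\C_q$ with at most $R$ states, namely the product of $\T$ and $\Pg_q$ with a fresh initial state to exclude $\eps$. Consider a repetition that starts with $\D(u)=q$. Call it \emph{useful} if $x\ne x'$ and $\C_q$ disagrees with $K_s$ on $v=xe$.

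\emph{Given the past, each repetition is useful with probability at least $1/(4R)$.}
Group the $r$ representatives by the state they reach in $\C_q$. By the Cauchy--Schwarz inequality, the number of ordered pairs of different representatives in a common group is at least
\[
r^2/R-r\ \ge\ r^2/(2R).
\]
For such a pair, $\C_q$ treats $xe$ and $x'e$ alike, while $K_s(xe)\ne K_s(x'e)$. So exactly one of the draws $(x,x')$ and $(x',x)$ is useful. Hence at least $r^2/(4R)$ of the $r^2$ draws are useful.

\emph{At most $n$ repetitions are useful.}
In a useful repetition, $v$ is a loop at $s$, because both $\C_q$ and $K_s$ reject all other words. Hence the verdict of $\Pg_q$ on $v$ differs from $\MQ(sv^\omega)$. If $v$ is internal at $q$, this verdict equals $\MQ(uv^\omega)$ by~\eqref{eq:sat}, and step~3 returns. So if a useful repetition does not return, $v$ is not internal at $q$. As $r\ge n$, Lemma~\ref{lem:pump} then shows that $\D(uv^r)$ lies outside the SCC of $q$. The word $u$ is only ever extended, and a run of $\D$ changes its SCC at most $n-1$ times. Thus at most $n-1$ useful repetitions do not return, and at most one does.

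Let $\tau$ be the number of repetitions executed. By the first claim, the expected number of useful ones is at least $\Ex[\tau]/(4R)$. By the second, $\Ex[\tau]\le4Rn\le4R^2$. Failure implies $\tau=r^2$, so Markov's inequality gives the bound.
\end{proof}

\subsection{The weak learner}\label{sec:weak}

\Weak{} has a parameter $d\ge1$. It runs its own TS learner for $L$, whose TS, representatives and experiments we denote in this section by $\T$, $S$ and $E$. It keeps a \emph{log} of all its membership queries and of all CEXs it has received, with their membership values.

\paragraph{Acceptance marking.}
For each state $s$ on a cycle, let $g(s)$ be a shortest loop at $s$. In each non-trivial SCC $C$ we pick a state $s_C$, and we make all of $C$ accepting iff $\MQ(s_C\,g(s_C)^\omega)=1$. All other states are rejecting. This gives a wDBA $\B$.

\paragraph{Testing.}
The \emph{tests} of $\B$ are the following words, for all $s\in S$:
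\begin{itemize}
\item[(T1)] $sxe$, where $|x|\le d$ and $e\in E$;
\item[(T2)] $sx\,g(\T(sx))^\omega$, where $|x|\le d$ and $\T(sx)$ lies on a cycle;
\item[(T3)] $sxy^\omega$, where $|xy|\le d$ and $y\ne\eps$.
\end{itemize}
In each \emph{round}, \Weak{} builds $\B$ and queries all tests not yet in the log. If $\B$ is wrong on a logged word, that word serves as a CEX. Only if $\B$ agrees with the whole log is it submitted to the teacher. The tests (T1) are those of the W-method. The other two kinds check the acceptance of cycles.

\begin{lemma}\label{lem:test}
Let $\B$ have $m$ states and agree with $L$ on its tests. If a wDBA $\A$ with fewer than $m+d$ states agrees with $\B$ on these tests, then $\lang\A=\lang\B$.
\end{lemma}
\begin{proof}
We may assume that all states of $\A$ are reachable. Put $\pi(\A(sx))=\T(sx)$ for $s\in S$ and $|x|\le d$. This is well defined: since $\B$ agrees with $L$ on (T1), different states of $\B$ accept different subsets of $E$, and $\A(sx)$ accepts the same subset as $\T(sx)$.

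The set $H=\{\A(s)\mid s\in S\}$ therefore has $m$ elements, and at most $d-1$ states lie outside it. As $H$ contains the initial state, every state has the form $\A(sx)$ with $|x|\le d-1$. It follows that $\pi$ is total and onto, and that it preserves the initial state and all transitions.

Suppose that $\A$ and $\B$ disagree on some word. The run of $\B$ on it ends in a non-trivial SCC $C$. Among the states that $\A$ visits infinitely often there is a simple cycle $\Gamma$. Then $\pi(\Gamma)\subseteq C$, and exactly one of $\Gamma$ and $C$ is accepting.

Let $Y$ be a bottom SCC of the subgraph of $\A$ induced by $\pi^{-1}(C)$. For $q\in Y$, every path within $C$ from $\pi(q)$ lifts to a path within $Y$ from $q$. Thus $\pi(Y)=C$. Write some $q\in Y$ as $\A(sx)$ with $|x|\le d$. On the test $sx\,g(\T(sx))^\omega$, the run of $\A$ ends in $Y$ and that of $\B$ in $C$. So $Y$ is accepting iff $C$ is, and hence $Y\cap\Gamma=\emptyset$. Consequently $\pi$ is still onto after $\Gamma$ is removed, which gives $|\Gamma|\le d-1$.

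Take a shortest path from $H$ to $\Gamma$. Let it start in $\A(s)$ and have label $x$, and let $y$ label $\Gamma$ from the end of this path. If $x=\eps$, then $|xy|\le d-1$. Otherwise the $|x|-1$ inner states of the path and the $|y|$ states of $\Gamma$ are distinct and lie outside $H$, so $|xy|\le d$. In both cases $sxy^\omega$ is a test. Its runs end in $\Gamma$ and in $C$, so $\A$ and $\B$ disagree on it, a contradiction.
\end{proof}

A submitted conjecture agrees with the log. So it agrees with the previously submitted one on that conjecture's tests, and differs from it on the teacher's CEX. Lemma~\ref{lem:test} then yields the following.

\begin{lemma}\label{lem:jump}
Each conjecture submitted by \Weak{} has at least $d$ more states than the previous one it submitted.
\end{lemma}

\paragraph{Resolving conflicts.}
Let $xy^\omega$ be a CEX of $\B$, and let $b\in\{0,1\}$ be the verdict of $\B$ on it. Put $u=xy^{|S|}$ and $h=\T(u)$, and let $v=y^i$ with $i\le|S|$ be a loop at $h$. If $\MQ(hy^\omega)=b$, then $(u,y^\omega)$ is a valid CEX.

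Otherwise let $C$ be the SCC of $h$, and put $s=s_C$ and $g=g(s)$. We have a \emph{conflict}, because $\MQ(hy^\omega)\ne b=\MQ(sg^\omega)$. Choose shortest words $z$ from $h$ to $s$ and $z'$ from $s$ to $h$. For $t=1,2,4,\ldots$, \emph{attempt $t$} forms
\[
u_t=h\,(v^tz\,g^tz')^t\qquad\text{and}\qquad u'_t=u_t\,v^tz,
\]
and queries $u_ty^\omega$ and $u'_tg^\omega$. Note that $\T(u_t)=h$ and $\T(u'_t)=s$. So if the two answers are equal, one of $(u_t,y^\omega)$ and $(u'_t,g^\omega)$ is a valid CEX. If they differ, the attempt \emph{fails} and the next one is made. As soon as a valid CEX is found, $\T$ is refined and a new round begins.

\begin{lemma}\label{lem:fail}
After attempt $t$ has failed, every wDBA that agrees with the log has more than $t$ states.
\end{lemma}
\begin{proof}
Let $\A$ be a wDBA with at most $t$ states. By Lemma~\ref{lem:pump}, a power of $v^tzg^tz'$ is a loop at $\A(u_t)$. This cycle passes through $\A(u_tv^t)$ and $\A(u'_tg^t)$, so these states are both accepting or both rejecting. By Lemma~\ref{lem:pump} again, $\A$ gives the same verdict on $u_tv^\omega=u_ty^\omega$ and on $u'_tg^\omega$. The log does not.
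\end{proof}

\subsection{Correctness and Complexity}\label{sec:main}

\begin{algo}\label{alg:main}
Run \Weak. Let a counter record the number of equivalence queries of \Weak{} plus the number of all queries of \Gen. Whenever an attempt $t$ fails, resume \Gen, and pause it just before a query would take the counter above $t/d$. Stop when the teacher accepts a conjecture of either learner.
\end{algo}

Assume that $d\le n$. Correctness rests on three observations.
\begin{enumerate}
\item An output has been accepted by the teacher, so it recognises $L$.
\item \Gen{} terminates if it is resumed often enough. Its leading TS is refined fewer than $n$ times. Each $K_s$ is regular, because $L_\$$ is, so each progress learner is refined finitely often.
\item \Weak{} has at most $n$ rounds. So it either succeeds or makes failing attempts with unbounded $t$, and in the latter case \Gen{} runs to completion.
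\end{enumerate}

\paragraph{Arbitrary targets.}
At most $n^2$ progress learners are ever started. Let $r^*$ be the largest size reached by a given one, and let $r_0<8R$ be the least power of two that is at least $4R$. A successful audit restarts all progress learners. So $r^*>2^jr_0$ requires that the audits at sizes $r_0,2r_0,\ldots,2^jr_0$ all fail. By Lemma~\ref{lem:audit},
\[
\Pr[r^*>2^jr_0]\ \le\ \prod_{i=0}^{j}4^{-(i+1)}\ =\ 2^{-(j+1)(j+2)}\qquad(j\ge0).
\]
Summing over $j$, we get for every constant $c\ge1$ that
\begin{equation}\label{eq:mom}
\Ex[(r^*)^c]=\bigO((np)^c).
\end{equation}
Every refuted conjecture of \Gen{} adds a state to $\T$ or to a progress DFA, and \Weak{} submits at most $n$ conjectures. The expected number of equivalence queries is therefore $\bigO(n^3p)$. A progress learner spends $\bigO(k(r^*)^2)$ membership queries on sifting, on choosing accepting states and on audits. In expectation these add up to $\bigO(kn^4p^2)$.

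\paragraph{Weak targets.}
Now let the minimal wDBA of $L$ have exactly $n$ states. By Lemma~\ref{lem:fail}, only attempts with $t<n$ can fail. Hence \Gen{} asks fewer than $n$ queries in total. By~\eqref{eq:res}, a correct conjecture of \Gen{} needs a leading TS with $n$ states, and each of its equivalence queries leads to at most one refinement of that TS. So \Gen{} would need $n$ queries to succeed. The output therefore comes from \Weak, and it is a wDBA with at most $n$ states.

Number the equivalence queries of both learners together. We claim that the $j$-th one satisfies $(j-1)d<n$. If \Gen{} asks it after the failure of attempt $t$, then $jd\le t<n$. If \Weak{} asks it, we show by induction that the conjecture has more than $(j-1)d$ states, which suffices by Lemma~\ref{lem:ts}. This is clear for $j=1$. If query $j-1$ also came from \Weak, it follows from Lemma~\ref{lem:jump}. If query $j-1$ came from \Gen, then an attempt with $t\ge(j-1)d$ has failed, and it follows from Lemma~\ref{lem:fail}. The claim gives $j\le\lceil n/d\rceil$.

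Appendix~\ref{app} bounds the lengths of the queries and counts the remaining membership queries. Together with the above, it proves our main result.

\begin{theorem}\label{thm:main}
Let $1\le d\le n$. For every $\omega$-regular target $L$, Algorithm~\ref{alg:main} terminates and outputs a B\"uchi automaton for $L$.
\begin{enumerate}
\item[(a)] If $L$ has an SCC-saturated FDFA of size $(n,p)$, the algorithm asks in expectation $\bigO(n^3p)$ equivalence queries and
\[
\bigO(k^dn^2+kn^4p^2+n^3p\log\ell)
\]
membership queries. Its expected running time is polynomial in $n$, $p$, $k^d$ and $\ell$.
\item[(b)] If $L$ is weak and its minimal wDBA has $n$ states, then for every outcome of the coin tosses the algorithm outputs a minimal wDBA. It asks at most $\lceil n/d\rceil$ equivalence queries and $\bigO(k^dn^2+n\log\ell)$ membership queries, and runs in time polynomial in $n$, $k^d$ and $\ell$.
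\end{enumerate}
Part (b) also holds for \Weak{} alone, which is deterministic and submits only wDBAs.
\end{theorem}

With $d=1$, part~(b) gives the bounds of~\cite{ALST25}. Part~(a) then adds expected polynomial time for fully saturated FDFAs, for the Boolean combination of such a family with a wDBA, and for parity automata whose priorities depend only on the SCC and the letter, with any number of priorities.

Over a fixed alphabet, every constant $d$ keeps the bound $\bigO(n^2+n\log\ell)$ of part~(b). If $n$ is known approximately, choosing $d$ near $\eta\log_kn$ for a fixed $\eta>0$ learns wDBAs with $\bigO(n/\log n)$ equivalence queries and $\bigO(n^{2+\eta}+n\log\ell)$ membership queries.

\section{Conclusion}

Efficient learning does not require acceptance to be constant on each SCC. It is enough that small DFAs classify the periods that stay inside an SCC. Extending the learner in this way leaves its query bounds on weak targets intact, and there the number of equivalence queries can even be lowered.

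The results are theoretical, and we have not implemented the algorithm. We do not know whether the audit can be derandomised in polynomial time. Nor does Theorem~\ref{thm:main} give a polynomial bound in the size of an arbitrary deterministic parity automaton or saturated FDFA: the proof of Lemma~\ref{lem:audit} needs condition~\eqref{eq:sat} for all internal periods, and not only for loops.

\appendix
\section{Correctness and Complexity}\label{app}

\paragraph{The learner \Gen.}
Let $Z$ be the sum of the values $r^*$ over all progress learners. It has at most $n^2$ terms, so \eqref{eq:mom} and Minkowski's inequality give
\begin{equation}\label{eq:Z}
\Ex[Z^c]=\bigO((n^3p)^c)\qquad\text{for every constant }c\ge1.
\end{equation}
Put $M=n+Z+1$. There are fewer than $M$ refinements, and every conjecture has size polynomial in $M$.

The valid CEXs of Lemma~\ref{lem:cex} have length polynomial in $M$ and $\ell$. Every experiment of a progress learner is a suffix of one of them. In an audit, the word $u$ has length at most $n+r^3(r+\lambda)$, where $\lambda$ is the length of the longest such experiment. The experiments of the leading TS come from these two sources, and afterwards they are used only for sifting. So all queries have length polynomial in $M$ and $\ell$, and the running time is polynomial in $M$, $k$ and $\ell$.

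Sifting for the leading TS takes $\bigO(kn^2)$ membership queries. The CEX analyses and binary searches take $\bigO(M\log(M\ell))$. Since $M\log M=\bigO(M^{4/3})$, the expectation of this is $\bigO(n^4p^2+n^3p\log\ell)$ by~\eqref{eq:Z}. All other membership queries were counted in Section~\ref{sec:main}. So the total number $J$ of queries of \Gen{} satisfies
\[
\Ex[J]=\bigO(kn^4p^2+n^3p\log\ell).
\]
By~\eqref{eq:Z}, every fixed moment of $J$ and of the running time is polynomial in $n$, $p$, $k$ and $\ell$.

\paragraph{The learner \Weak.}
Let $t^*$ be the largest parameter of an attempt, or $1$ if there is none. Every period in the log is the period of a CEX from the teacher, a loop $g(s)$, or a word of length at most $d$. So it has length at most $n+\ell$. In one round, the length of the longest prefix in the log or in $E$ grows by $\bigO((t^*)^2n(n+\ell))$. As there are at most $n$ rounds, all lengths are polynomial in $n$, $\ell$ and $t^*$.

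The sets $S$ and $E$ only grow, and each has at most $n$ elements. There are at most $2k^d$ words of length at most $d$. Hence over the whole execution there are at most $2k^dn^2$ tests (T1) and at most $2dk^dn$ tests (T3). There are at most $2k^dn$ tests (T2) in each round. Sifting and marking add $\bigO(kn^2)$ queries. Conflict resolution and binary search add $\bigO(\log(n\ell t^*))$ queries per round. Altogether \Weak{} asks
\begin{equation}\label{eq:weak}
\bigO(k^dn^2+n\log\ell+n\log t^*)
\end{equation}
membership queries, in time polynomial in $n$, $k^d$, $\ell$ and $t^*$.

\paragraph{The combination.}
Attempt $2t$ is made only if \Gen{} was paused after attempt $t$. At that moment the counter exceeds $t/d-1$, and it never exceeds $J+n$. Thus $t^*\le2d(J+n+1)$. Substituting this into~\eqref{eq:weak} and applying Jensen's inequality to the logarithm gives the number of membership queries in Theorem~\ref{thm:main}(a). The moment bounds on $J$ give the expected running time.

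For a weak target we have $t^*<2n$ and $J<n$. Each progress learner starts with one state, and each refinement of one follows an equivalence query, so $Z\le n^2+n$. The bounds of Theorem~\ref{thm:main}(b) therefore hold in every execution. If \Gen{} is omitted, the same estimates apply to \Weak, and Lemma~\ref{lem:jump} alone bounds the number of equivalence queries by $\lceil n/d\rceil$.\qed

\end{document}
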